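# Necessary and Sufficient Conditions for Continuous Safety Filtering of Non-Control-Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safety filter should intervene only near the boundary of the set that it enforces, and its output should depend continuously on its input. This article determines when both are possible. We consider locally Lipschitz dynamics, not necessarily control affine, with a compact convex control set. A bounded open set is called continuously enforceable if, for each compact subset, some continuous filter with arbitrary memory keeps trajectories from the subset inside the set and never intervenes on the subset. We prove that this holds if and only if, from every state in the set, the safe open-loop controls form a contractible space. In that case, a locally Lipschitz filter that stores only a plan parameter and a time shift suffices. For sets with Lipschitz boundary, the criterion is equivalent to a pointwise Nagumo inequality, imposed at a class of normals between the proximal and Clarke normals. Strict inequality is equivalent to robustness against small disturbances. For Boolean compositions of barrier functions with linearly independent active gradients, the criterion reduces to contractibility of finite simplicial complexes. The results establish existence of filters and do not provide an efficient synthesis.

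## I. Introduction

A safety filter modifies a desired control so that the state remains in a prescribed set. Filters based on control barrier functions (CBFs) are locally Lipschitz under regularity conditions [1], but a valid CBF on a large set is hard to find. Reachability-based filters enforce the maximal safe set, but the least-restrictive one switches discontinuously [2]. Thus, it is natural to ask whether some conservatism is the unavoidable price of continuity.

Memory might be expected to remove this conservatism. Backup CBFs certify safety with a fixed policy [3], whereas [4]–[6] make the plan itself a state of the controller. In particular, the predicted-flow CBF (P-CBF) method of Safari and Hoagg [6] evolves a plan parameter and a time shift, and it applies to non-control-affine systems. However, [5] and [6] assume that closed-loop solutions exist and are unique. They do not determine which sets a well-posed controller of this form can enforce, or whether other forms of memory can do more.

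Earlier conditions answer this question in one direction only. For convex velocity sets, safe trajectories exist if and only if Nagumo's inequality holds at all proximal normals [7], but these trajectories need not be selectable continuously. Tangency conditions stated with Clarke's cone are sufficient for the set of safe trajectories to be topologically trivial [8]. Necessary conditions for safety under continuous memoryless feedback are given in [9]. The inability of a continuous device to make a discrete choice in bounded time is known as Buridan's principle [10]. For Boolean compositions of barrier functions, the sufficient conditions in [11], [12] constrain the active functions simultaneously.

This article gives conditions that are both necessary and sufficient, over all continuous filters with any memory. The dynamics are locally Lipschitz, the control set is compact and convex, and the enforced set is bounded and open.

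1. Continuous filters that intervene only arbitrarily close to the boundary exist if and only if all sets of safe plans are contractible. In that case, the plan-and-time-shift architecture of [6] suffices, with as many plan parameters as states (Theorem 1).
2. If the boundary is Lipschitz, then such filters exist if and only if Nagumo's inequality holds at every *critical normal* (Theorem 2). Roughly, viability tests the local minima of linear functions on the set, whereas continuity tests all their critical points. Strict inequality characterizes robust filtering (Theorem 3).
3. For Boolean compositions with independent active gradients, the active CBF inequalities may conflict exactly where a local simplicial complex is contractible (Theorem 4).

The proximal condition is not sufficient, and the Clarke condition is not necessary (Example 2).

Several ideas are borrowed. Critical normals are defined through the weak slope of [13], and local deformations are composed as in [14]. Their role is analogous to that of the microsupport in sheaf theory [15]. Lemma 3 is a continuous version of control with a guide [16]. Passing from a continuous family of open-loop controls to feedback is in the spirit of [17].

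Our filters use closed-form updates in place of the quadratic program of [6], and they do not optimize a cost. Their planning controls are obtained nonconstructively. Without the strict inequality, their rates may be unbounded near the boundary.

## II. Preliminaries

Let $|\cdot|$ be the Euclidean norm, $|\cdot|_1$ the 1-norm, and $B(x,\rho)$ the closed ball. For an open set $\mathcal D\subset\mathbb R^n$, define $d_{\mathcal D}(x)\triangleq\operatorname{dist}(x,\mathbb R^n\setminus\mathcal D)$.

A space is *contractible* if it is nonempty and its identity map is homotopic to a constant. A relatively open subset of a convex subset of a normed space is an absolute neighborhood retract. Hence, it is contractible if and only if it is nonempty and every continuous map into it from a sphere $S^j$, $j\ge0$, is homotopic to a constant [18]. The next result is the finite-dimensional case of Uspenskij's selection theorem [19].

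**Lemma 1.** Let $X\subseteq\mathbb R^n$, let $Y$ be a metric space, and let $G\subseteq X\times Y$ be open. If $\{y:(x,y)\in G\}$ is contractible for all $x\in X$, then $G$ contains the graph of a continuous map $X\to Y$.

**Definition 1.** Let $\mathcal C\subset\mathbb R^n$ be compact. A vector $p\in\mathbb R^n$ is *regular* at $x\in\mathcal C$ if there exist $\rho,\Lambda>0$ and a continuous $D\colon(\mathcal C\cap B(x,\rho))\times[0,\rho]\to\mathcal C$ such that
$$|D(y,s)-y|\le\Lambda s,\qquad p^\top(D(y,s)-y)\le-s.\tag{1}$$
Otherwise, $p$ is a *critical normal* at $x$. The set of critical normals at $x$ is denoted by $N_{\mathcal C}(x)$.

Thus, $p$ is critical if $y\mapsto p^\top y$, restricted to $\mathcal C$, has zero weak slope at $x$ [13]. We use three properties.

- $N_{\mathcal C}(x)$ is a cone that contains $0$. This follows by rescaling $s$.
- The graph of $N_{\mathcal C}$ is closed. Indeed, if $D$ satisfies (1) for $(x,p)$, then $D(y,2s)$ satisfies it for all nearby pairs, with different constants.
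- Regularity is preserved by a $C^1$ change of coordinates $\xi$, with $p$ transformed as a covector. This holds because $\xi(y')-\xi(y)=\xi'(x)(y'-y)+o(|y'-y|)$ as $y,y'\to x$.

All normals in this article point inward. A proximal normal is critical, since (1) fails at $y=x$. If the boundary is Lipschitz, then a vector that is not a Clarke normal is regular, since $D$ can be taken to be a translation [20].

## III. Problem Formulation

Consider
$$\dot x(t)=f(x(t),u(t)),\qquad u(t)\in\mathcal U,\tag{2}$$
where $\mathcal U\subset\mathbb R^m$ is nonempty, compact, and convex, and $f\colon\mathbb R^n\times\mathcal U\to\mathbb R^n$ is locally Lipschitz. Let $\mathcal O\subset\mathbb R^n$ be nonempty, bounded, and open, and let $\mathcal C$ be its closure. For example, $\mathcal O$ can be the interior of a bounded maximal safe set.

Only the values of $f$ near $\mathcal C$ matter. Thus, after applying a cutoff, we assume that $f$ is $L$-Lipschitz and $|f|+1\le M$.

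Let $\mathcal U_T$ be the convex set of measurable controls $[0,T]\to\mathcal U$ with the $L^1$ norm $\|\cdot\|$. Let $\mathcal U_\infty$ be the set of measurable controls $[0,\infty)\to\mathcal U$ with $L^1$ convergence on bounded intervals. The *predicted flow* $\phi(\tau;x,u)$ is the solution to (2) from $x$ under $u$. Gronwall's inequality gives
$$|\phi(\tau;x,u)-\phi(\tau;\hat x,\hat u)|\le e^{LT}\big(|x-\hat x|+L\|u-\hat u\|\big),\qquad\tau\in[0,T].\tag{3}$$
Define the *set of safe plans*
$$\mathcal P_T(x)\triangleq\{u\in\mathcal U_T:\phi(\tau;x,u)\in\mathcal O\text{ for all }\tau\in[0,T]\}.$$
It follows from (3) that the graph of $\mathcal P_T$ is open in $\mathcal O\times\mathcal U_T$.

**Definition 2.** Let $\mathcal K\subset\mathcal O$ be compact. A *continuous filter for $\mathcal K$* is a family of maps $F_x\colon\mathcal U_\infty\to\mathcal U_\infty$, $x\in\mathcal K$, such that for all $x\in\mathcal K$ and all desired controls $u_{\rm d}$, with $u=F_x(u_{\rm d})$:

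- (F1) $\phi(t;x,u)\in\mathcal O$ for all $t\ge0$.
- (F2) $u(t)=u_{\rm d}(t)$ for almost all $t$ such that $\phi(t;x,u)\in\mathcal K$.
- (F3) $F_x$ is continuous.

The set $\mathcal O$ is *continuously enforceable* if every compact $\mathcal K\subset\mathcal O$ has a continuous filter.

Definition 2 does not restrict memory, and it does not require causality. Condition (F3) holds for every locally Lipschitz static or dynamic filter whose closed-loop solutions exist for all time.

**Problem 1.** Characterize the continuously enforceable sets, and find one filter architecture that enforces all of them.

## IV. Predicted-Flow Filters

Following [6], we introduce a plan parameter $\theta$, a time shift $\gamma$, and a $\mathcal U$-valued planning control $\pi$. Consider
$$u=\chi(x)u_{\rm d}+[1-\chi(x)]\,\pi(\gamma;\theta),\qquad\dot\theta=\omega(x,\theta,\gamma),\qquad\dot\gamma=z(x,\theta,\gamma),\tag{4}$$
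where $\theta(0)=x(0)\in\mathbb R^n$, $\gamma(0)=0$, and $\chi\colon\mathbb R^n\to[0,1]$ is Lipschitz and equal to $1$ on $\mathcal K$.

We call (4) a *predicted-flow filter for $\mathcal K$* if $\pi,\omega,z$ are locally Lipschitz on an open set $\mathcal N\subseteq\mathbb R^{2n+1}$, and every solution to (2) and (4) with $x(0)\in\mathcal K$ exists for all time, stays in $\mathcal N$, and satisfies $x(t)\in\mathcal O$. Such a filter satisfies (F1)–(F3).

The next result converts a continuous family of plans into a filter. It allows for a disturbance, that is,
$$\dot x=f(x,u)+w(t),\qquad|w(t)|\le\bar w\le1,\tag{5}$$
where $w$ is measurable.

**Lemma 2.** Let $\mathcal D\subseteq\mathcal O$ be open, and let $\sigma\colon\mathcal D\to\mathcal U_T$ be continuous. Assume that for all $\theta\in\mathcal D$,
$$\psi(\theta)\triangleq\min\Big\{\min_{\tau\in[0,T]}d_{\mathcal O}(\phi(\tau;\theta,\sigma(\theta))),\ d_{\mathcal D}(\phi(T;\theta,\sigma(\theta)))\Big\}>0.$$
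Let $\mathcal K$ be compact with $d_{\mathcal D}\ge3MT$ on $\mathcal K$. Then, there exists a predicted-flow filter for $\mathcal K$, and it remains one for (5) if $8Te^{LT}\bar w\le\inf\psi$. If, in addition, $\inf\psi>0$, then all its trajectories from $\mathcal K$ stay in one compact subset of $\mathcal O$, with $\omega$ and $z$ uniformly bounded.

*Proof.* Fix $u_0\in\mathcal U$. Lipschitz controls that equal $u_0$ at $0$ and $T$ are dense in $\mathcal U_T$. Approximate $\sigma$ locally by such controls, and combine them with a smooth partition of unity on $\mathcal D$. This yields a locally Lipschitz $\pi\colon[0,T]\times\mathcal D\to\mathcal U$ with $\pi(0;\theta)=\pi(T;\theta)=u_0$ and
$$Le^{LT}\|\pi(\cdot;\theta)-\sigma(\theta)\|\le\psi(\theta)/8.\tag{6}$$

We call $\gamma\in[0,T]$ the *execution phase* and $\gamma\in[T,T+1]$ the *reset phase*. In the execution phase, let $r(\gamma)\triangleq0$. In the reset phase, let $r(\gamma)\triangleq\min\{\gamma-T,T+1-\gamma\}$, and let $\pi\triangleq u_0$ for all $\theta\in\mathbb R^n$. Extend $r$ and $\pi$ with period $T+1$.

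Set $\psi=0$ outside $\mathcal D$, and define
$$\varepsilon(x)\triangleq\inf_{y\in\mathbb R^n}\big[e^{-LT}\psi(y)+|x-y|\big].$$
This function is 1-Lipschitz and positive exactly on $\mathcal D$, and it satisfies $\varepsilon\le e^{-LT}\psi$ and $\varepsilon\le d_{\mathcal D}$. Let $R\triangleq\operatorname{diam}\mathcal O$, $c\triangleq(17M+8R)^2$, and $\Gamma\triangleq c/\varepsilon^2$. Define
$$\chi(x)\triangleq\max\Big\{0,1-\frac{\operatorname{dist}(x,\mathcal K)}{MT}\Big\},\qquad z\triangleq1+\Gamma(x)r(\gamma),\qquad\omega\triangleq z\,\Gamma(x)r(\gamma)(x-\theta),$$
where $\Gamma r\triangleq0$ in the execution phase. Let $\mathcal N$ be the set on which $\theta\in\mathcal D$ if $\gamma$ is in a closed execution phase, and $x\in\mathcal D$ if $\gamma$ is in a closed reset phase. Then, $\mathcal N$ is open, and $\pi,\omega,z$ are locally Lipschitz on it.

We show by induction that each execution phase starts with
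$$\theta\in\mathcal D,\qquad|x-\theta|\le\varepsilon(\theta)/2.\tag{7}$$
This holds at $t=0$.

An execution phase lasts for time $T$, and $\theta$ is constant during it. If $\chi(x(t))>0$ at some time in the phase, then $x$ stays within $2MT$ of $\mathcal K$, so $d_{\mathcal D}(x)\ge MT$ throughout. Otherwise, $u=\pi(\cdot;\theta)$ throughout. In that case, Gronwall's inequality with (6) and (7) bounds the distance from $x$ to $\phi(\cdot;\theta,\sigma(\theta))$ by $(\frac12+\frac18+\frac18)\psi(\theta)$. In both cases, $d_{\mathcal O}(x)$ during the phase and $d_{\mathcal D}(x)$ at its end are at least
$$\min\{MT,\psi(\theta)/4\}.\tag{8}$$

Next, let $y\in\mathcal D$ be the state at the start of the reset phase, and let $\epsilon\triangleq\varepsilon(y)\le R$. On $B(y,\epsilon/8)\subset\mathcal D$, we have $\Gamma\ge\Gamma_0\triangleq c/(2\epsilon^2)$. While $x$ is in this ball, the time spent in the phase is at most
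$$\frac2{\Gamma_0}\ln\Big(1+\frac{\Gamma_0}2\Big)\le\sqrt{\frac2{\Gamma_0}}=\frac{2\epsilon}{\sqrt c}<\frac{\epsilon}{8M}.$$
Hence, the phase ends before $x$ can leave the ball.

Since $\mathrm d\theta/\mathrm d\gamma=\Gamma r\,(x-\theta)$, the final $\theta$ is a convex combination of the initial $\theta$ and a point of $B(y,\epsilon/8)$. The weight of the initial $\theta$ is at most $e^{-\Gamma_0/4}\le8\epsilon^2/c\le\epsilon/(8R)$. Thus, at the end of the phase, $|\theta-y|\le\epsilon/4$. It follows that $\varepsilon(\theta)\ge3\epsilon/4$ and $|x-\theta|\le3\epsilon/8$, which confirms (7).

Each cycle lasts at least $T$, so the solution exists for all time and $x(t)\in\mathcal O$. Finally, if $\inf\psi>0$, then (8) has a positive lower bound, and so does $\epsilon\ge\min\{e^{-LT}\inf\psi,d_{\mathcal D}(y)\}$. This bounds $d_{\mathcal O}(x)$ from below and $\Gamma r$ from above. Since $\theta$ stays in the convex hull of $\mathcal O$, the last statement follows. ∎

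The two terms in $\psi$ play the roles of the minimum-over-horizon and terminal P-CBFs of [6]. The next result solves Problem 1 with no assumption on the boundary of $\mathcal O$.

**Theorem 1.** The following statements are equivalent:

- (a) $\mathcal O$ is continuously enforceable.
- (b) For all $T>0$ and all $x\in\mathcal O$, $\mathcal P_T(x)$ is contractible.
- (c) There exists $T>0$ such that for all $x\in\mathcal O$, $\mathcal P_T(x)$ is contractible.
- (d) Every compact $\mathcal K\subset\mathcal O$ has a predicted-flow filter.

*Proof.* To prove that (a) implies (b), note that a filter for $\{x\}$ shows that $\mathcal P_T(x)$ is nonempty. Let $a\colon S^j\to\mathcal P_T(x)$ be continuous. The flows under the plans in $a(S^j)$ fill a compact subset of $\mathcal O$. Let $\mathcal K\subset\mathcal O$ be a compact neighborhood of that subset, and let $F$ be a continuous filter for $\mathcal K$.

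Since $\mathcal U_T$ is convex, $a$ extends to a continuous map from the ball into $\mathcal U_T$. Continue each of these controls by a fixed constant after time $T$, apply $F_x$, and restrict to $[0,T]$. By (F1) and (F3), this gives a continuous map from the ball into $\mathcal P_T(x)$.

This map equals $a$ on $S^j$. Indeed, (F2) implies that the filtered and unfiltered flows agree until they leave $\operatorname{int}\mathcal K$, and the unfiltered flow does not leave it on $[0,T]$. Hence, $a$ is homotopic to a constant, which confirms (b).

Clearly, (b) implies (c). Assume (c). Lemma 1 gives a continuous $\sigma$ on $\mathcal O$ with $\sigma(x)\in\mathcal P_T(x)$. Given $\mathcal K$, truncate these plans to a horizon $T'\in(0,T]$ such that $3MT'\le\min_{\mathcal K}d_{\mathcal O}$. Lemma 2 with $\mathcal D=\mathcal O$ yields (d). Finally, (d) implies (a) by definition. ∎

## V. A Nagumo Condition for Continuous Filters

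The sets $\mathcal P_T(x)$ are generally infinite dimensional. This section replaces their contractibility by a pointwise inequality, under the following assumption.

**Assumption 1.** There exist $c_0\in(0,1]$ and a smooth compactly supported $e\colon\mathbb R^n\to\mathbb R^n$ with $|e|\le1$ such that for all $y\in\mathcal C$ and $\eta\in[0,c_0]$, $d_{\mathcal O}(y+\eta e(y))\ge c_0\eta$.

Assumption 1 holds if $\mathcal O$ has Lipschitz boundary, that is, if $\mathcal O$ is locally the strict epigraph of a Lipschitz function. In that case, the hypertangent directions at each point of $\mathcal C$ form a nonempty open convex cone [20]. A partition of unity then gives $e$, and compactness gives $c_0$. We write $E_\eta(y)\triangleq y+\eta e(y)$.

### A. Tracking a Continuously Moving Guide

The classical proof of viability steers the state toward its nearest point in $\mathcal C$, and that point can jump. The next result uses a guide $q\in\mathcal C$ that moves continuously. If $q-y$ is regular at $q$, then the guide moves toward the state $y$. If it is critical, then the state is steered toward the guide.

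**Lemma 3.** Let $g\colon[0,T]\times\mathbb R^n\times\mathcal U\to\mathbb R^n$ be bounded and $L_1$-Lipschitz, and let $\mu\ge0$. Assume that for all $t\in[0,T]$, $q\in\mathcal C$, and $p\in N_{\mathcal C}(q)$,
$$\max_{u\in\mathcal U}p^\top g(t,q,u)\ge-\mu|p|.$$
Then, for all $\delta>0$, there exists a continuous $\sigma\colon\mathcal C\to\mathcal U_T$ such that, for all $y_0\in\mathcal C$, the solution to $\dot y=g(t,y,\sigma(y_0)(t))$ from $y_0$ satisfies
$$\operatorname{dist}(y(t),\mathcal C)\le\mu Te^{L_1T}+\delta,\qquad t\in[0,T].$$

*Proof.* Let $\epsilon>0$, $M_1>\sup|g|$, and $Z\triangleq[0,T]\times\mathcal C\times B(0,1)$. We claim that each $(t_i,q_i,p_i)\in Z$ has a relatively open neighborhood $Z_i$, a control $u_i\in\mathcal U$, and a continuous $\mathcal C$-valued map $D_i$ with the following property. For all $(t,q,p)\in Z_i$ and all $s$ in some interval $[0,\rho_i]$, we have $|D_i(q,s)-q|\le\Lambda_is$ and
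$$p^\top\big[D_i(q,s)-q-s\,g(t,q,u_i)\big]\le(\mu+\epsilon)s.\tag{9}$$

If $p_i$ is critical at $q_i$, then let $D_i(q,s)=q$, and let $u_i$ maximize $p_i^\top g(t_i,q_i,\cdot)$. In this case, (9) holds nearby by continuity. If $p_i$ is regular, then let $u_i$ be arbitrary and $D_i(q,s)=D(q,M_1s)$, where $D$ satisfies (1). In this case, (9) holds for $q$ near $q_i$ and $|p-p_i|<\epsilon/(\Lambda M_1)$.

Choose a finite subcover $Z_1,\ldots,Z_\ell$ and a continuous partition of unity $\lambda_1,\ldots,\lambda_\ell$, where $\lambda_i$ has compact support in $Z_i$. Divide $[0,T]$ into steps of equal length $h$, and initialize $q=y=y_0$. At the start of each step, set
$$W\triangleq\sqrt{|q-y|^2+\epsilon^2},\qquad p\triangleq(q-y)/W,\qquad s_i\triangleq h\lambda_i(t,q,p).$$
Then, for $i=1,\ldots,\ell$ in order, apply $u_i$ for time $s_i$ and replace $q$ by $D_i(q,s_i)$. Moves with $s_i=0$ are skipped.

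In what follows, constants in $O(\cdot)$ are independent of $h$ and $y_0$. During a step, $t$, $q$, and $y$ change by $O(h)$. Thus, for small $h$, each move with $s_i>0$ starts at a time and guide that, together with the frozen $p$, lie in $Z_i$. Hence, the step is well defined, and (9) applies to every move.

The step depends continuously on its initial data. This includes points where $s_i=0$, because $|D_i(q,s_i)-q|\le\Lambda_is_i$. Therefore, the resulting control $\sigma(y_0)\in\mathcal U_T$ is continuous in $y_0$.

During a move, $\dot y$ differs from the value of $g$ in (9) by at most $L_1W+O(h)$. Summing (9) shows that the increment $\zeta$ of $q-y$ over the step satisfies $|\zeta|=O(h)$ and
$$p^\top\zeta\le(\mu+\epsilon+L_1W)h+O(h^2).$$
As a function of $q-y$, $W$ has gradient $p$ and Hessian bounded by $1/\epsilon$. Thus, for small $h$, its next value is at most $(1+L_1h)W+(\mu+2\epsilon)h$. Since $W=\epsilon$ initially and $q\in\mathcal C$, it follows that
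$$\operatorname{dist}(y(t),\mathcal C)\le e^{L_1T}[\epsilon+(\mu+2\epsilon)T]+M_1h.$$
Choosing $\epsilon$ and then $h$ small completes the proof. ∎

### B. Exact Pointwise Condition

The next theorem is the main result on checking enforceability.

**Theorem 2.** Let Assumption 1 be satisfied. Then, the following statements are equivalent:

- (a) $\mathcal O$ is continuously enforceable.
- (b) For every compact $\mathcal K\subset\mathcal O$, there exists a continuous $\sigma\colon\mathcal K\to\mathcal U_1$ such that $\phi(\tau;x,\sigma(x))\in\mathcal C$ for all $x\in\mathcal K$ and $\tau\in[0,1]$.
- (c) For all $x\in\mathcal C$ and $p\in N_{\mathcal C}(x)$,
$$\max_{u\in\mathcal U}p^\top f(x,u)\ge0.\tag{10}$$

*Proof.* Theorem 1 and Lemma 1 show that (a) implies (b).

To prove that (b) implies (c), let $x\in\mathcal C$ and $p$ violate (10). We show that $p$ is regular at $x$. After scaling $p$, assume that $p^\top f(y,u)\le-14$ for all $y$ near $x$ and all $u\in\mathcal U$.

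For large $j$, let $h_j\triangleq2^{-j}$, and let $\sigma_j$ be given by (b) for the compact set $E_{h_j/|p|}(\mathcal C)\subset\mathcal O$. Define a continuous $H_j\colon\mathcal C\times[0,1]\to\mathcal C$ as follows. On $[0,\frac12]$, $H_j(y,\cdot)$ traverses the segment from $y$ to $\hat y\triangleq E_{h_j/|p|}(y)$. On $[\frac12,1]$, it traverses $\phi(\tau;\hat y,\sigma_j(\hat y))$ for $\tau\in[0,h_j]$.

For $y$ near $x$ and large $j$, all $a\in[0,1]$ satisfy
$$|H_j(y,a)-y|\le(M+1/|p|)h_j,\qquad p^\top(H_j(y,a)-y)\le h_j.$$
At $a=1$, the second bound improves by $14h_j$.

Let $\nu\colon[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[1,2]$, and zero outside $(\frac12,4)$. For small $s>0$, let $D(\cdot,s)$ be the composition of the maps $H_j(\cdot,\nu(s/h_j))$ in order of increasing $j$. Let $D(y,0)\triangleq y$.

At most three factors differ from the identity, and each of them has $h_j<2s$. At least one has $\nu(s/h_j)=1$ and $h_j\ge s/2$. Thus,
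$$|D(y,s)-y|\le6(M+1/|p|)s,\qquad p^\top(D(y,s)-y)\le6s-7s=-s.$$
The map $D$ is continuous for $s>0$, and the first bound gives continuity at $s=0$. Hence, $p$ is regular.

To prove that (c) implies (a), we change coordinates so that the tracking error in Lemma 3 is absorbed. Let $\eta(t)\triangleq\eta_0+vt$, where $\eta_0>0$ and $v\in[0,1]$, and let $x=E_{\eta(t)}(y)$. Then, (2) becomes
$$\dot y=g(t,y,u)\triangleq[I+\eta e'(y)]^{-1}\big[f(E_\eta(y),u)-ve(y)\big].$$
There exist $\bar\eta\in(0,c_0]$ and $L_1>0$, depending only on $f$, $e$, and $c_0$, such that the following hold while $\eta\le\bar\eta$. The map $E_\eta$ is a 2-Lipschitz diffeomorphism of $\mathbb R^n$, $g$ is bounded and $L_1$-Lipschitz, and
$$|g-f|\le L_1(\eta+v).\tag{11}$$
Assumption 1 gives
$$d_{\mathcal O}(x(t))\ge c_0\eta(t)-2\operatorname{dist}(y(t),\mathcal C).\tag{12}$$
Also, $E_{\eta_0}^{-1}$ maps $\mathcal D\triangleq\{x:d_{\mathcal O}(x)>\eta_0\}$ into $\mathcal C$, because $|e|\le1$.

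Now let $v=0$, and fix $T>0$ such that $L_1Te^{L_1T}\le c_0/8$. Note that $T$ does not depend on $\eta_0$. By (10) and (11), Lemma 3 applies with $\mu=L_1\eta_0$ and $\delta=c_0\eta_0/8$. Then, (12) yields $d_{\mathcal O}(x(t))\ge c_0\eta_0/2$. Thus, for every $\eta_0\in(0,\bar\eta]$, there is a continuous $\sigma\colon\mathcal D\to\mathcal U_T$ with $\sigma(x)\in\mathcal P_T(x)$. In particular, $\mathcal P_T(x)$ is nonempty for all $x\in\mathcal O$.

Finally, let $x\in\mathcal O$, and let $a\colon S^j\to\mathcal P_T(x)$ be continuous. Choose $\eta_0$ so that the flows under all plans in $a(S^j)$ lie in $\mathcal D$. For $u\in a(S^j)$ and $s\in[0,T]$, consider the plan that follows $u$ until time $s$ and then follows $\sigma(\phi(s;x,u))$ for the remaining time. This plan is in $\mathcal P_T(x)$ and is continuous in $(u,s)$. It equals $u$ at $s=T$ and $\sigma(x)$ at $s=0$. Hence, $\mathcal P_T(x)$ is contractible, and Theorem 1 yields (a). ∎

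Statement (b) involves no desired control and allows the state to touch the boundary. Thus, (10) is also necessary for controllers whose output depends continuously on the initial state to keep every compact subset of $\mathcal O$ in $\mathcal C$.

### C. Robustness and Bounded Rates

**Theorem 3.** Let Assumption 1 be satisfied. Then, the following statements are equivalent:

- (a) Inequality (10) is strict for all $x\in\mathcal C$ and all nonzero $p\in N_{\mathcal C}(x)$.
- (b) There exists $\bar w>0$ such that every compact $\mathcal K\subset\mathcal O$ has a predicted-flow filter that keeps all trajectories of (5) from $\mathcal K$ in one compact subset of $\mathcal O$, with $\omega$ and $z$ uniformly bounded.
- (c) $\mathcal O$ is continuously enforceable for the dynamics $f+w$, for all sufficiently small constant $w$.

*Proof.* Clearly, (b) implies (c). Applying Theorem 2 to $f+w$, where $w$ is a small negative multiple of $p$, shows that (c) implies (a).

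Assume (a). Since the graph of $N_{\mathcal C}$ is closed, there exists $\kappa>0$ such that $\max_up^\top f(x,u)\ge\kappa|p|$ for all critical normals. Use the coordinates from the proof of Theorem 2 with
$$v\triangleq\min\{1,\kappa/(3L_1)\},\qquad\eta_0\triangleq c_0vT/4.$$
Here, $T\in(0,1]$ is small enough that $2vT\le\bar\eta$ and $d_{\mathcal O}\ge\eta_0+3MT$ on $\mathcal K$.

Since $\eta(t)\le2vT$, (11) gives $|g-f|\le\kappa$. Hence, Lemma 3 applies with $\mu=0$ and $\delta=c_0\eta_0/4$, and (12) yields $d_{\mathcal O}(x(t))\ge c_0\eta(t)/2$. In particular, $d_{\mathcal O}(x(T))\ge2\eta_0$.

Since $d_{\mathcal D}\ge d_{\mathcal O}-\eta_0$, the resulting plans on $\mathcal D$ satisfy the hypotheses of Lemma 2 with $\psi\ge c_0\eta_0/2=c_0^2vT/8$. Thus, (b) holds with $\bar w=c_0^2ve^{-L}/64$, which is independent of $\mathcal K$. ∎

The next example shows that memory cannot be omitted in Theorem 3(b).

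**Example 1.** Let $f(x,u)=[\cos u\ \ \sin u]^\top$ and $\mathcal U=[-4,4]$, and let $\mathcal O$ be the open unit disk. Since $\max_up^\top f=|p|$, Theorem 3(b) holds. In contrast, a locally Lipschitz filter $u=k(x,u_{\rm d})$ with constant $u_{\rm d}$ gives a planar vector field without zeros. If one of its trajectories stayed in a compact subset of the disk, then the Poincaré–Bendixson theorem would give a periodic orbit, which would enclose a zero. This is an obstruction of the type studied in [9]. △

## VI. Boolean Compositions of Barrier Functions

Let $b_1,\ldots,b_k\colon\mathbb R^n\to\mathbb R$ be continuously differentiable. Define the active and violated index sets
$$I(x)\triangleq\{i:b_i(x)=0\},\qquad V(x)\triangleq\{i:b_i(x)<0\}.$$
Let $\Delta$ be a family of subsets of $\{1,\ldots,k\}$ that is closed under taking subsets. Its members are the sets of constraints that may be violated together. Every composition by "and" and "or" has this form. Define
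$$\mathcal O\triangleq\{x:V(x)\cup I(x)\in\Delta\},\qquad\mathcal C\triangleq\{x:V(x)\in\Delta\}.\tag{13}$$

**Assumption 2.** The set $\mathcal O$ in (13) is nonempty and bounded, and for all $x\in\mathcal C$, the gradients $b_i'(x)$, $i\in I(x)$, are linearly independent.

We call $x\in\mathcal C$ a *conflict point* if no $v\in\operatorname{conv}f(x,\mathcal U)$ satisfies $b_i'(x)v\ge0$ for all $i\in I(x)$. By separation, this is equivalent to the existence of $\lambda_i\ge0$ such that
$$\max_{u\in\mathcal U}\sum_{i\in I(x)}\lambda_ib_i'(x)f(x,u)<0.\tag{14}$$
The *local complex* at $x$ is
$$\Delta_x\triangleq\{A\subseteq I(x):A\cup V(x)\in\Delta\}.$$
Its realization $|\Delta_x|$ is the set of probability vectors on $I(x)$ whose support is in $\Delta_x$. This set may be empty, in which case it is not contractible.

**Theorem 4.** Let Assumption 2 be satisfied. Then, $\mathcal O$ is continuously enforceable if and only if $|\Delta_x|$ is contractible at every conflict point $x$.

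*Proof.* The set $\mathcal O$ is open, and $\mathcal C$ is closed. At each $x\in\mathcal C$, some direction strictly increases all active $b_i$, so $\mathcal C$ is the closure of $\mathcal O$. A partition of unity gives a smooth compactly supported $e$ with $|e|\le1$ and $b_i'(x)e(x)>0$ for all $x\in\mathcal C$ and $i\in I(x)$.

For $y\in\mathcal C$ near $x$, a short step from $y$ in any direction near $e(y)$ increases each $b_i$ with $i\in I(x)$ and preserves the other signs. Such a step ends in $\mathcal O$. Thus, Assumption 1 holds by compactness, and Theorem 2 applies.

Fix $x\in\mathcal C$, and let $I\triangleq I(x)$. Choose $C^1$ coordinates $\xi$ centered at $x$ that include $\xi_i=b_i$ for $i\in I$. Near $x$, $\mathcal C$ coincides with the cone
$$\hat{\mathcal C}\triangleq\big\{\xi:\{i\in I:\xi_i<0\}\in\Delta_x\big\}.$$
We write $\xi^\pm\triangleq\max\{\pm\xi,0\}$ componentwise.

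To prove necessity, let $x$ be a conflict point. After a perturbation, (14) holds with all $\lambda_i>0$. By Theorem 2, the covector $\lambda$ is regular. Let $D$ satisfy (1) for $\lambda$ on $\hat{\mathcal C}$ near $0$, and let $s_0>0$ be small.

The map $Q(\xi)\triangleq\xi_I^-/|\xi_I^-|_1$ is continuous from $\{\xi\in\hat{\mathcal C}:\lambda^\top\xi_I<0\}$ to $|\Delta_x|$. Thus, $Q(D(0,s_0))\in|\Delta_x|$. Regard $a\in|\Delta_x|$ as a vector whose remaining coordinates are zero. Follow $Q(D(-s_0a,s))$ as $s$ increases from $0$ to $s_0$, and then follow $Q(D(-sa,s_0))$ as $s$ decreases from $s_0$ to $0$. This contracts $|\Delta_x|$ to a point.

To prove sufficiency, let $\max_up^\top f(x,u)<0$. We show that $p$ is regular at $x$. Express $p$ in the coordinates $\xi$. If it has a nonzero component outside $I$ or a negative component in $I$, then a translation satisfies (1). Otherwise, after rescaling coordinates, $p^\top\xi=\sum_{i\in S}\xi_i$ for a nonempty $S\subseteq I$. Let $S'\triangleq I\setminus S$.

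For $J\in\Delta_x$ with $J\subseteq S'$, define
$$\Delta^J\triangleq\{A\subseteq S:A\cup J\in\Delta_x\}.$$
This is the local complex at nearby points where $\xi$ is zero on $S$, negative on $J$, and positive on $S'\setminus J$. Such points satisfy (14) by continuity. Hence, $|\Delta^J|$ is contractible.

Consider the polytope of pairs $(\alpha,\beta)\in[0,\infty)^S\times[0,1]^{S'}$ with $|\alpha|_1\le1$. Let $Y$ be its subset on which $\operatorname{supp}\alpha\cup\operatorname{supp}\beta\in\Delta_x$. Then, $Y$ is a union of closed faces. We construct a continuous map $a$ on $Y$ such that
$$a(\alpha,\beta)\in\big|\Delta^{\{j:\beta_j=1\}}\big|,\qquad a(\alpha,\beta)=\alpha\ \text{ if }|\alpha|_1=1.\tag{15}$$

On faces where $|\alpha|_1=1$, the second condition defines $a$ and implies the first. Treat the other faces in order of increasing dimension. Given a face, let $J$ be the set of indices with $\beta_j=1$ on that face. Its boundary is already mapped into $|\Delta^J|$, because enlarging $J$ shrinks $\Delta^J$. Since $|\Delta^J|$ is contractible, the map extends over the face with values in $|\Delta^J|$. This confirms (15).

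For $\xi\in\hat{\mathcal C}$, let $\alpha\triangleq\xi_S^-$, and let $\beta_j\triangleq\min\{\xi_j^-,1\}$ for $j\in S'$. Let $\bar a\triangleq a(\alpha,\beta)$ if $|\alpha|_1\le1$, and let $\bar a\triangleq\alpha/|\alpha|_1$ otherwise. Define the continuous map $P$ by
$$P(\xi)_S\triangleq\xi_S^+-(|\alpha|_1+1)\bar a,\qquad P(\xi)_j\triangleq\xi_j+1\ \text{ for }j\in S',$$
with the remaining coordinates unchanged.

The indices $i\in I$ with $P(\xi)_i<0$ lie in $\operatorname{supp}\bar a\cup\{j:\beta_j=1\}$, which is in $\Delta_x$. Thus, $P(\xi)\in\hat{\mathcal C}$. Furthermore, $|P(\xi)-\xi|_1\le k+3$ and $p^\top(P(\xi)-\xi)=-1$. Therefore, $D(\xi,s)\triangleq sP(\xi/s)$, with $D(\xi,0)\triangleq\xi$, is continuous and satisfies (1). Hence, (10) holds, and Theorem 2 completes the proof. ∎

The next result covers intersections, unions, and voting rules.

**Corollary 1.** Let Assumption 2 be satisfied, and let $\mathcal O$ be the set where at least $\ell$ of $b_1,\ldots,b_k$ are positive, where $1\le\ell\le k$. Then, $\mathcal O$ is continuously enforceable if and only if its boundary contains no conflict point. In particular, for $k=1$, the condition is $\max_{u\in\mathcal U}b_1'(x)f(x,u)\ge0$ whenever $b_1(x)=0$.

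*Proof.* The complex $\Delta_x$ consists of the subsets of $I(x)$ with at most $k-\ell-\#V(x)$ elements. At a conflict point in $\mathcal O$, $|\Delta_x|$ is a full simplex. At a boundary point, it is either empty or a proper skeleton of a simplex. A proper skeleton has nonzero reduced homology in its top dimension, so it is not contractible. ∎

**Example 2.** Let $\mathcal U=[-1,1]$, $b_i(x)=x_i$ for $i\le n$, and $b_{n+1}(x)=1-|x|^2$. In both cases below, Assumption 2 holds.

First, let $n=2$, $f=(1-|x|^2)[u-1\ \ {-u}-1]^\top$, and $\Delta=\{\emptyset,\{1\},\{2\}\}$. From every state in $\mathcal O$, one of the constant controls $\pm1$ keeps the state in $\mathcal O$ forever. However, the origin is a conflict point whose local complex consists of two points. Thus, $\mathcal O$ is control forward invariant but not continuously enforceable.

Next, let $n=4$ and $f=(1-|x|^2)[1\ \ u-1\ \ {-u}-1\ \ 1]^\top$. Let $\Delta$ consist of $\{1,2\}$, $\{2,3\}$, $\{3,4\}$, and their subsets. The conflict points are the points of $\mathcal C$ with $x_2=x_3=0$ and $|x|<1$. Their local complexes are paths or single vertices, so $\mathcal O$ is continuously enforceable.

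Nevertheless, for small $\epsilon>0$, invariance requires $u=1$ at $(\epsilon,0,-\epsilon,-\epsilon)$ and $u=-1$ at $(-\epsilon,-\epsilon,0,\epsilon)$. Hence, no feedback that is continuous on $\mathcal C$ makes $\mathcal C$ forward invariant. The Clarke normal $[0\ 1\ 1\ 0]^\top$ at the origin violates (10). △

## VII. Application to Autonomous Car

Consider the car model and control limits of [6], namely,
$$\dot q_{\rm x}=\nu\cos\vartheta,\qquad\dot q_{\rm y}=\nu\sin\vartheta,\qquad\dot\nu=u_1,\qquad\dot\vartheta=\nu\tan u_2,$$
where $|u_1|\le2$ and $|u_2|\le1$. Let the car start at the origin with $\nu=2$ and $\vartheta=0$, and place a flat wall at $q_{\rm x}=0.9$. The maximum curvature is $\kappa\triangleq\tan1<\pi/2$. Each of the plans $u^\pm\equiv(-2,\pm1)$ stops the car at $t=1$ and keeps $q_{\rm x}\le(\sin\kappa)/\kappa<0.65$.

**Proposition 1.** Every continuous map $F\colon\mathcal U_1\to\mathcal U_1$ whose outputs all keep $q_{\rm x}\le0.9$ from this initial state satisfies $F(u^+)\ne u^+$ or $F(u^-)\ne u^-$.

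*Proof.* Under every control, $\nu(t)\ge2-2t$. Hence, the arc length $s$ is strictly increasing on $[0,1]$ and reaches $1$ at a unique time in $[0,1]$. The heading $\Theta(u)$ at that time is continuous in $u$, and $\Theta(u^\pm)=\pm\kappa$.

If $\Theta(u)=0$, then $|\vartheta|\le\kappa\min\{s,1-s\}$ for $s\in[0,1]$. Thus, at $s=1$,
$$q_{\rm x}\ge(2/\kappa)\sin(\kappa/2)>0.9.$$
Therefore, $\Theta\circ F$ has no zero on the convex set $\mathcal U_1$ and has constant sign. It follows that $F$ cannot fix both $u^+$ and $u^-$. ∎

Thus, every continuous filter for this car overrides a maneuver that stops more than $0.25$ from the wall. No prediction horizon, plan parameterization, or additional memory removes this loss, because the two maneuvers lie in different components of the set of safe plans.
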